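# Adaptive estimation of a multivariate density with the optimal Bartlett constant: a necessary and sufficient mixing condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial derivative of order $\alpha$ of an $m$-dimensional density is estimated at a point from identically distributed, dependent observations. The density is positive at this point and has a known number $r=\alpha+\nu$ of derivatives, whose modulus of continuity is unknown. The leading bias coefficient is bounded away from zero. The joint laws of at most $p\ge2$ observations are locally bounded, and the strong mixing coefficients are at most $B\bar\chi(k)$, where $\bar\chi$ is any non-increasing sequence.

We determine when one estimator, for all moduli and all $B$, has asymptotic mean square risk no larger than that of the optimal Bartlett kernel estimator for independent data. For an explicit exponent $\theta^*$, the necessary and sufficient condition is $\bar\chi(k)=o(k^{-\theta^*})$ if $r\le(p-1)m$, and $\bar\chi(k)=O(k^{-\theta^*})$ if $r>(p-1)m$. Necessity holds for all estimators, even among stationary martingale differences. The exponent can be less than one.

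Under the $o$-condition, a clipped plug-in estimator has exactly the optimal Bartlett risk and bias and is uniformly asymptotically normal. It succeeds in cases where the kernel estimator with the ideal bandwidth does not even attain the rate.

## 1. INTRODUCTION

The bandwidth that minimizes the asymptotic mean square error (MSE) of a kernel estimator at a point depends on the unknown density. For independent data it can be replaced by an estimate without first-order loss; see Woodroofe (1970), Krieger and Pickands (1981) and Hall (1993). Exact constants for adaptation to an unknown order of smoothness belong to a different problem; see Butucea (2001) and Klemelä and Tsybakov (2001).

Vasiliev (2008, Theorem 4.1) stated a uniform plug-in theorem for derivatives of a multivariate density. It says that the normalized MSE converges to the optimal Bartlett constant $c_f^{opt}$, uniformly over a class with an unknown modulus of continuity. The theorem is formulated, without proof, for identically distributed martingale differences.

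That hypothesis alone is insufficient. Choose one of two centred densities by tossing a coin, and then sample independently from it. The result is an identically distributed martingale difference whose marginal density cannot be estimated consistently. This raises the question of how much dependence the theorem allows.

Suppose that the bivariate densities are bounded. The classical conditions under which a kernel estimator with a non-random bandwidth behaves as for independent data require essentially quadratic decay of the strong mixing coefficients; see Robinson (1983), Bosq (1998) and Bosq, Merlevède and Peligrad (1999). Johannes and Subba Rao (2007) bound the risk of kernel estimators under slower decay. Global bandwidth selection is treated by Hart and Vieu (1990) under strong mixing, and by Hall, Lahiri and Truong (1995) for functions of Gaussian processes. Bertin and Klutchnikoff (2017) obtain pointwise adaptive rates under geometric decay. Deb and Mukherjee (2024) show, for other problems, that independent-data rates can survive non-summable mixing.

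This paper gives a necessary and sufficient condition for attaining $c_f^{opt}$ (Theorem 2.1). It covers every mixing profile, including the critical one, and every order $p\ge2$ of bounded joint laws. To our knowledge, neither its necessity nor the attainment of the constant below the quadratic rate was known. For example, let $m=5$, $\alpha=0$ and $\nu=p=2$. Then the condition is $\bar\chi(k)=o(k^{-4/5})$, while the kernel estimator with the ideal bandwidth fails for $\bar\chi(k)=k^{-\theta}$ whenever $\theta<2$. As in Vasiliev (2008), the order $\nu$ is known.

Several tools are borrowed. The quantile coupling in Section 3 is due to Rio; see Rio (2017, Chapter 5). Medians of block means were applied to mixing data by Lerasle and Oliveira (2011), and to kernel estimators under strong mixing by Lovas and Tukora (2026). Combining block means through a bounded influence function is a known way to retain efficiency; see Minsker (2019).

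## 2. PROBLEM SETTING

Let $\varepsilon_1,\varepsilon_2,\dots$ be random vectors in $\mathbb R^m$ with joint law $P$ and common density $f$. Stationarity is not assumed. Fix a point $x$, a multi-index $a$ with $|a|=\alpha\ge0$, and an integer $\nu\ge1$. The quantity to be estimated is $T_f=\partial^af(x)$. Put
$$r=\alpha+\nu,\qquad v=v_n=n^{-1/(m+2r)},\qquad N=nv^m=v^{-2r}.$$
The letters $c,C,\delta$ denote positive constants that may change from line to line. They depend neither on $n$ nor on the law within the class considered.

Let $K$ be a compactly supported $C^\alpha$ function with integral one. Suppose that its moments of orders $1,\dots,\nu-1$ vanish and that some moment of order $\nu$ does not. For a set of indices $I$, define
$$F_I(h)=\frac1{|I|h^{m+\alpha}}\sum_{i\in I}(\partial^aK)\Big(\frac{x-\varepsilon_i}h\Big),\qquad F(h)=F_{[1,n]}(h).$$
Put
$$L=\int(\partial^aK)^2,\qquad \omega_f=(-1)^\nu\sum_{|b|=\nu}\frac{\partial^{a+b}f(x)}{b!}\int u^bK(u)\,du,$$
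$$c_f^{opt}=\min_{s>0}\big\{Lf(x)s^{-m-2\alpha}+\omega_f^2s^{2\nu}\big\}.$$
The minimum is attained at
$$s_f=\Big(\frac{(m+2\alpha)Lf(x)}{2\nu\omega_f^2}\Big)^{1/(m+2r)}.\tag{1}$$
For the kernel $K^o$ of Vasiliev (2008), these are his quantities (5) and (8).

**Definition 2.1.** A *modulus* is a bounded non-decreasing function $\Delta\ge0$ with $\Delta(0+)=0$. Fix $c_0,C_0>0$. The class $\Sigma^*(\Delta)$ consists of the densities $f\in C^r(\mathbb R^m)$ such that $|\partial^bf(y)-\partial^bf(z)|\le\Delta(\|y-z\|)$ for all $y,z$ and $|b|=r$, and
$$f(x)\ge c_0,\qquad\omega_f^2\ge c_0,\qquad\max_{|b|\le r}|\partial^bf(x)|\le C_0.\tag{2}$$

On this class, $s_f$ and $c_f^{opt}$ lie between positive constants that do not depend on $\Delta$.

Let $\chi(k)$ be the strong mixing coefficient. It is the supremum of $|P(E\cap E')-P(E)P(E')|$ over all $j$, all $E\in\sigma(\varepsilon_i,\,i\le j)$ and all $E'\in\sigma(\varepsilon_i,\,i\ge j+k)$.

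**Definition 2.2.** Fix an integer $p\ge2$ and a non-increasing sequence $\bar\chi\ge0$. The class $\mathcal P(B,\Delta)$ consists of the laws with $f\in\Sigma^*(\Delta)$ such that
$$\chi(k)\le B\bar\chi(k),\qquad P\Big(\max_{l\le j}\|\varepsilon_{i_l}-x\|\le t\Big)\le Bt^{jm}\tag{3}$$
for all $k\ge1$, $t>0$, $j\le p$ and $i_1<\dots<i_j$.

The second inequality holds for large $B$ if the joint densities of at most $p$ observations are uniformly bounded near $(x,\dots,x)$. In particular, independent observations are included. The normalized risk is
$$u_n^2(\hat f_n,P)=v^{-2\nu}\mathsf E_P(\hat f_n-T_f)^2 .$$

**Definition 2.3.** *The rate is attainable* if, for all $B$ and $\Delta$,
$$\limsup_n\ \inf_{\hat f_n}\ \sup_{P\in\mathcal P(B,\Delta)}u_n^2(\hat f_n,P)<\infty.$$
*The constant is attainable* if one sequence of estimators satisfies, for all $B$ and $\Delta$,
$$\limsup_n\ \sup_{P\in\mathcal P(B,\Delta)}(c_f^{opt})^{-1}u_n^2(\hat f_n,P)\le1.$$
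The estimators may depend on $p,\bar\chi,c_0,C_0$.

The lower bounds need the class to be non-degenerate, in the following sense.

**(N)** Some compactly supported $C^\infty$ density $f_0$ with mean zero satisfies (2) with strict inequalities.

This holds whenever $c_0$ is small enough and $C_0$ is large enough. Define
$$\theta_p=\frac{pr}{(p-2)r+\max\{r,(p-1)m\}},\qquad\theta_0=\frac{2\nu}{m+2r},$$
$$\theta^*=\max(\theta_p,\theta_0),\qquad\Lambda=\limsup_{k\to\infty}k^{\theta^*}\bar\chi(k).$$

**Theorem 2.1.** Assume (N).

1°. The rate is attainable if and only if $\Lambda<\infty$.

2°. If $r\le(p-1)m$, the constant is attainable if and only if $\Lambda=0$.

3°. If $r>(p-1)m$, the constant is attainable if and only if $\Lambda<\infty$.

The conditions remain necessary when $\mathcal P(B,\Delta)$ is restricted to stationary martingale differences.

For $p=2$ we have $\theta^*=2\min(1,r/m)$. For a univariate density with $\alpha=0$ and $\nu=2$, the values of $\theta^*$ for $p=2,3,4,5$ are $2,\ 3/2,\ 8/7,\ 1$, and $\theta^*=4/5$ for $p\ge10$.

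Sufficiency follows from Theorems 4.1 and 4.2, which do not use (N). Necessity is proved in Section 5.

## 3. CONVERGENCE OF LOCALIZED SUMS

In Sections 3 and 4 we assume $\Lambda<\infty$ and fix $B$ and $\Delta$. All bounds are uniform over $\mathcal P=\mathcal P(B,\Delta)$ and hold for large $n$. Write
$$\theta=\theta_p,\qquad\gamma=1-\theta(1-2/p),\qquad\ell_n=n^{1/(1+\theta)},\qquad e(t)=\sup_{k\ge t}k^{\theta^*}\bar\chi(k).$$
Then $\chi(k)\le Be(k)k^{-\theta}$. If $r\le(p-1)m$, substitution gives
$$\ell_n^{-\theta}=v^{pr/(p-1)},\qquad\ell_n^\gamma=v^{-m},\qquad\ell_nv^m=N^{(p-2)/(2p-2)}.\tag{4}$$
If $r>(p-1)m$, it gives
$$\theta=\frac p{p-1},\qquad\gamma=\theta-1,\qquad v^{-m/\gamma}\le\ell_n\le n^{-\delta}\sqrt N.\tag{5}$$
In both cases $0<\gamma\le1$, and $\gamma<1$ for $p\ge3$.

We use the covariance inequality of Ibragimov and Davydov; see Rio (2017, Chapter 1). If $X$ and $X'$ depend on time intervals at distance at least $k$, then
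$$|\operatorname{Cov}(X,X')|\le C\chi(k)^{1-2/q}\|X\|_q\|X'\|_q,\qquad2<q\le\infty.\tag{6}$$

**Lemma 3.1** (Rio's coupling). Let $Z_1,Z_2,\dots$ be centred, square integrable functions of the observations in successive intervals at distance at least $k$. On an enlarged probability space there are independent variables $Z_j^*$, distributed as $Z_j$, such that
$$\mathsf E|Z_j-Z_j^*|\le8\|Z_j\|_2\sqrt{\chi(k)}.$$

*Proof.* Add independent uniform variables $V_j$. Let $\Phi_j$ be the distribution function of $Z_j$, and let $H_j$ be its conditional distribution function given $(Z_i,V_i)_{i<j}$. The variable
$$U_j=H_j(Z_j-)+V_j\{H_j(Z_j)-H_j(Z_j-)\}$$
is uniform and independent of $(Z_i,V_i)_{i<j}$. Hence the variables $Z_j^*=\Phi_j^{-1}(U_j)$ are independent.

The events $\{Z_j\le t\}$ and $\{Z_j^*\le t\}$ differ with probability $\mathsf E|H_j(t)-\Phi_j(t)|\le2\chi(k)$. This probability is also at most $2\|Z_j\|_2^2/t^2$. Integrate the smaller bound over $t$. ∎

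For a fixed $A$, let $\Psi(h)$ be the set of measurable functions with $|\psi(y)|\le A\mathbf 1\{\|y-x\|\le Ah\}$. Put
$$S_I(\psi)=\sum_{i\in I}\{\psi(\varepsilon_i)-\mathsf E\psi(\varepsilon_i)\},\qquad W_I(\psi)=N^{-1/2}S_I(\psi).$$

**Lemma 3.2.** Let $h,\eta\in(0,1]$, $\mu=h^m$ and $\psi\in\Psi(h)$, and let $I$ be an interval. Suppose that $|I|\le\eta\mu^{-1/\gamma}$ or that $r>(p-1)m$. Then
$$\big|\operatorname{Var}S_I(\psi)-|I|\operatorname{Var}\psi(\varepsilon_1)\big|\le C|I|\mu\big\{\eta^\gamma+\mu^\delta+e(\eta\mu^{-1/\gamma})\eta^{1-\theta}\big\}.$$

*Proof.* Number the points of $I$ from zero. Assign a pair $i<j$ with $j-i\ge2$ to the largest power of two $k$ for which $\lfloor j/k\rfloor-\lfloor i/k\rfloor\ge2$. This difference is then 2 or 3. The pairs assigned to $k$ form a disjoint union of at most $2|I|/k$ products $I'\times I''$ of intervals of length at most $k$ and at distance at least $k$. Adjacent pairs add fewer than $|I|$ such products with $k=1$.

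The left side is therefore at most $C|I|\sum_kw(k)$. Here $k\le|I|$ runs over the powers of two, and $w(k)$ is the supremum of $k^{-1}|\operatorname{Cov}(S_{I'},S_{I''})|$ over such products.

Termwise use of (3) gives $w(k)\le Ck\mu^2$. Expanding the $p$-th power of the number of visits to the ball, (3) also gives $\|S_{I'}\|_p\le C(1+k\mu)$. For $p\ge3$, inequality (6) then yields $w(k)\le Ck^\gamma(\mu+1/k)^2$. Thus
$$w(k)\le C\mu^2k^\gamma+C\,\mathbf 1_{\{p\ge3\}}\min(k\mu^2,k^{\gamma-2}).$$
The last terms sum to at most $C\mu^{2-2/(3-\gamma)}\le C\mu^{1+\delta}$. The first terms sum over $k\le\eta\mu^{-1/\gamma}$ to at most $C\eta^\gamma\mu$.

Larger $k$ occur only when $r>(p-1)m$. For these, (6) with $q=\infty$ gives $w(k)\le Ce(k)k^{1-\theta}$. Since $\theta-1=\gamma>0$, their sum is at most $Ce(\eta\mu^{-1/\gamma})\eta^{1-\theta}\mu$. ∎

Let $M=\lceil\ln n\rceil$. Divide $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_M$ whose lengths differ by at most one. Write $[z]=\max\{-1,\min(z,1)\}$.

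**Lemma 3.3.** Let $\psi\in\Psi(v)$.

1°. For an interval $I\subset[1,n]$ with $|I|\ge\ell_n$, on an enlarged space,
$$W_I(\psi)=U+R,\qquad\mathsf EU=0,\qquad\mathsf EU^2+\mathsf E|R|\le C|I|/n.$$

2°. The variable $G(\psi)=\sum_{j\le M}[W_{I_j}(\psi)]$ satisfies $\mathsf EG(\psi)^4\le C$.

3°. Let $\Lambda=0$. Consider any sequences $P_n\in\mathcal P$ and $\psi_n\in\Psi(v_n)$ such that $v^{-m}\operatorname{Var}\psi_n(\varepsilon_1)\to\sigma^2\ge0$. Then $W_{[1,n]}(\psi_n)\Rightarrow\mathcal N(0,\sigma^2)$, and $\max_j|W_{I_j}(\psi_n)|\to0$ in probability.

*Proof.* By (4) and (5), Lemma 3.2 with $h=v$ applies to all intervals of length at most $\eta\ell_n$.

1°. Cut $I$ into blocks $J$ of length $l=\lfloor\ell_n\rfloor$, the last one possibly shorter. Lemma 3.2 with $\eta=1$ gives $\mathsf EW_J^2\le Cl/n$. Apply Lemma 3.1 separately to the odd and the even blocks. Since $\chi(l)\le Cl/n$, the coupling error is at most $Cl/n$ per block. Let $U$ be the sum of all the coupled variables.

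2°. By 1°,
$$|\mathsf E[W_{I_j}]|\le\mathsf E|R|+\mathsf EU^2\le C/M,\qquad\mathsf E[W_{I_j}]^2\le2\mathsf EU^2+4\mathsf E|R|\le C/M.$$
A sum of at most $M$ independent variables bounded by one, with these moment bounds, has a bounded fourth moment.

Expand the fourth power of the sum over odd $j$. By (6), its expectation differs from the one in the independent case by at most $CM^4\chi(\lfloor n/M\rfloor)=o(1)$. The even indices are treated in the same way.

3°. Put
$$e_n=e(v^{-m/(2\gamma)}),\qquad\eta=\max\{e_n^{1/(2+2\theta)},1/\ln n\},\qquad l=\lfloor\eta\ell_n\rfloor,\qquad l'=\lfloor\eta^2\ell_n\rfloor.$$
Then $\eta\to0$ and $e_n\eta^{-1-2\theta}\le\eta$. Every block $J$ of length at most $l$ has the following three properties, uniformly in $J$.

(a) $\mathsf EW_J^2=(|J|/n)(\sigma^2+o(1))$. This follows from Lemma 3.2.

(b) Its coupling error at distance at least $l'$ is $o(l/n)$. Indeed, $(n/l)\chi(l')\le Ce_n\eta^{-1-2\theta}\to0$.

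(c) $\mathsf EW_J^2\mathbf 1\{|W_J|>t\}=o(l/n)$ for each $t>0$.

If $r>(p-1)m$, property (c) holds because $|W_J|\le Cl/\sqrt N\to0$ by (5). Otherwise, let $Q$ be the number of observations in $J$ lying in the ball of radius $Av$ about $x$. We have $|S_J|\le AQ+Clv^m$, and $lv^m=o(\sqrt N)$ by (4). Hence, on $\{|W_J|>t\}$ and for large $n$,
$$|S_J|^p\le CQ(Q-1)\cdots(Q-p+1).$$
By (3), the right side has expectation at most $C(lv^m)^p$. Using (4) again, the expectation in (c) is at most
$$C_tN^{-p/2}(lv^m)^p\le C_t\eta^{p-1}l/n.$$

Now cut $[1,n]$ into blocks of lengths $l$ and $l'$ alternately, and couple the two families separately. By (b), the total coupling error tends to zero in mean. The independent copies of the short blocks have total variance $O(\eta)$. Those of the long blocks satisfy Lindeberg's theorem by (a) and (c). This proves the normal limit.

For the maximum, cut each $I_j$ into blocks of length $l$, and couple its odd and its even blocks. The total error is again $o(1)$ in mean. We obtain $2M$ sums of independent variables, each with variance at most $C/M$.

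Split every summand at the level $t$ and centre both parts. By (c), the variances of the $2M$ sums of large parts add up to $o(1)$. Each sum of small parts has fourth moment at most $C(M^{-2}+t^2/M)$. So the probability that one of the $2M$ sums exceeds a fixed $z>0$ in absolute value is at most $Ct^2z^{-4}+o(1)$. Let $t\to0$. ∎

## 4. CONSTRUCTION OF OPTIMAL ESTIMATORS

Put $\psi_s(y)=s^{-m-\alpha}(\partial^aK)((x-y)/(sv))$. When $s$ ranges over a compact subset of $(0,\infty)$, these functions and their differences belong to $\Psi(v)$ for a suitable $A$. We have
$$v^{-\nu}\{F_I(sv)-T_f\}=\beta_n(s)+\frac n{|I|}W_I(\psi_s),\tag{7}$$
where $\beta_n(s)$ is the normalized bias. Integration by parts, Taylor's formula and a change of variables give, uniformly for such $s$,
$$\beta_n(s)=\omega_fs^\nu+o(1),\qquad v^{-m}\operatorname{Var}\psi_s(\varepsilon_1)=Lf(x)s^{-m-2\alpha}+o(1).\tag{8}$$

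### 4.1 Pilot estimator of the bandwidth

Let $\tilde f$ be a kernel density estimator with a compactly supported $C^\infty$ kernel of integral one and with bandwidth $1/M$. Define $\tilde s$ by substituting $\tilde f$ into (1). If $\tilde f(x)\le0$ or $\omega_{\tilde f}=0$, put $\tilde s=1$. Finally, set
$$s^*=\lceil M\tilde s\rceil/M.$$

**Lemma 4.1.** There are non-random numbers $s_1,s_2=s_f+o(1)$, depending on $n$ and $f$, such that the event $\mathcal G=\{s^*\in\{s_1,s_2\}\}$ satisfies $P(\mathcal G^c)\le Cn^{-\delta}$.

*Proof.* Put $\bar f=\mathsf E\tilde f$. For $|b|\le r$ we have $\partial^b\bar f(x)=\partial^bf(x)+o(1)$. By (6),
$$\operatorname{Var}\partial^b\tilde f(x)\le CM^{2(m+r)}n^{-1}\Big(1+\sum_{k<n}\chi(k)\Big)\le Cn^{-\delta}.$$
The expression (1) is Lipschitz in $(f(x),\omega_f)$ near the compact range allowed by (2). Hence $s_{\bar f}=s_f+o(1)$, and $|\tilde s-s_{\bar f}|<1/(2M)$ outside an event of probability $O(n^{-\delta})$. Rounding then leaves at most two values. ∎

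### 4.2 Pilot estimator of the derivative

Put $\Gamma_n=C_0$. If $\theta_p>\theta_0$, which always holds for $p=2$, one may instead take $\Gamma_n=\ln n$.

Divide $[1,n]$ into nine consecutive intervals whose lengths differ by at most one. Take the median of the five estimators $F_J(v)$ computed on the odd intervals. Let $Y_n$ be its projection onto $[-\Gamma_n,\Gamma_n]$, and put $y_n=v^{-\nu}(Y_n-T_f)$.

**Lemma 4.2.** For $t\ge1$,
$$\mathsf Ey_n^2\mathbf 1\{|y_n|>t\}\le C/t+\rho_n,\qquad\text{where }\ \rho_n=C\Gamma_n^2n^{\theta_0-\theta^*}e(\lfloor n/10\rfloor).$$
The sequence $\rho_n$ is bounded. It tends to zero if $\Lambda=0$ or $\theta_p>\theta_0$.

*Proof.* By (7) and Lemma 3.3, 1°, each of the five normalized errors has a bounded first absolute moment. If $|y_n|>t$, then at least three of them exceed $t$ in absolute value. By the definition of $\chi$,
$$P(|y_n|>t)\le Ct^{-3}+C\chi(\lfloor n/10\rfloor).$$
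Integrate this bound, using $|y_n|\le2\Gamma_nv^{-\nu}$ and $v^{-2\nu}=n^{\theta_0}$. ∎

### 4.3 The adaptive estimator

With the clipping function $[\,\cdot\,]$ of Section 3, define
$$f_n^*=Y_n+v^\nu\sum_{j=1}^M\Big[\frac{|I_j|}n\cdot\frac{F_{I_j}(s^*v)-Y_n}{v^\nu}\Big].\tag{9}$$
If no term is clipped, this is the ordinary plug-in estimator $F(s^*v)$. The estimator does not depend on $p,\bar\chi,B,\Delta$ or $c_0$. With $\Gamma_n=\ln n$ it does not depend on $C_0$ either.

**Theorem 4.1.** Let $X_n=v^{-\nu}(f_n^*-T_f)$. The following statements hold for all $B$ and $\Delta$.

1°. If $\Lambda<\infty$, then $\limsup_n\sup_{\mathcal P}u_n^2(f_n^*,P)<\infty$.

2°. If $\Lambda=0$, then
$$\sup_{\mathcal P}|u_n^2(f_n^*,P)-c_f^{opt}|\to0,\qquad\sup_{\mathcal P}\Big|\frac{u_n^2(f_n^*,P)}{c_f^{opt}}-1\Big|\to0,\qquad\sup_{\mathcal P}|\mathsf EX_n-\omega_fs_f^\nu|\to0.$$
Moreover, $(X_n-\omega_fs_f^\nu)/(Lf(x)s_f^{-m-2\alpha})^{1/2}$ converges in law to $\mathcal N(0,1)$, uniformly over $\mathcal P$.

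*Proof.* By (7),
$$X_n=y_n+\sum_{j\le M}\Big[W_{I_j}(\psi_{s^*})+\frac{|I_j|}n\{\beta_n(s^*)-y_n\}\Big].\tag{10}$$
Clipping is 1-Lipschitz and bounded by one. Therefore
$$|X_n|\le2|y_n|+C+|G(\psi_{s_1})|+|G(\psi_{s_2})|+M\mathbf 1_{\mathcal G^c}.$$
Lemmas 3.3, 4.1 and 4.2 now prove 1°. When $\Lambda=0$, they also show that $X_n^2$ is asymptotically uniformly integrable, uniformly over $\mathcal P$.

For 2°, take any sequence $P_n\in\mathcal P$. Pass to a subsequence along which $f(x)$ and $\omega_f$ converge. With probability tending to one, $\mathcal G$ occurs and no term in (10) is clipped. This follows from Lemma 3.3, 3°, and from $y_n/M\to0$ in probability. On that event,
$$X_n=\beta_n(s^*)+W_{[1,n]}(\psi_{s^*}).$$

Continuity of $\partial^aK$ gives $v^{-m}\operatorname{Var}(\psi_{s_i}-\psi_{s_f})(\varepsilon_1)\to0$ for $i=1,2$. Lemma 3.3, 3°, with $\sigma=0$ therefore yields
$$X_n=\omega_fs_f^\nu+W_{[1,n]}(\psi_{s_f})+o_P(1).$$
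The same lemma and (8) give the normal limit. Uniform integrability gives convergence of the first two moments. Since the sequence $P_n$ was arbitrary, all the limits are uniform. ∎

**Remark 4.1.** Part 2° extends the risk and bias formulas (14)–(15) of Vasiliev (2008) to the whole class $\mathcal P$. The constant is optimal among estimators with kernel $K$ in the following sense. Let $\Lambda=0$, fix $P\in\mathcal P$, and suppose that an estimator differs by $o_P(v^\nu)$ from $F(sv)$ for some non-random $s>0$. By (8), Lemma 3.3 and Fatou's lemma, the lower limit of its normalized risk is at least $c_f^{opt}$.

### 4.4 The critical mixing rate when $r>(p-1)m$

In this case the constant can be attained even when $0<\Lambda<\infty$. We estimate the actual variance and compensate for it with a larger bandwidth.

**Theorem 4.2.** Let $r>(p-1)m$ and $\Lambda<\infty$. For every $\kappa>0$ there is a sequence of estimators such that, for all $B$ and $\Delta$,
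$$\limsup_n\sup_{\mathcal P(B,\Delta)}u_n^2(\hat f_n,P)\le41\kappa.$$

Since $c_f^{opt}$ is bounded below, a small $\kappa$ shows that the constant is attainable.

*Proof.* In this proof, define $F_I$ and $\psi_s$ using a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\nu$ all vanish. Then $\beta_n(s)=o(1)$ for each fixed $s$.

Cut $[1,n]$ into blocks $J_i$ of length $l=\lfloor\ell_n\rfloor$, the last one possibly shorter. Put
$$\hat V(s)=v^{-2\nu}\sum_i(|J_i|/n)^2\{F_{J_i}(sv)-F(sv)\}^2.$$
Let $\hat s$ be the least $s\in\{1,2,4,\dots\}$ with $s\le M$ and $\hat V(s)\le\kappa s^{-1/2}$. Put $\hat s=1$ if there is none. Let $\hat f_n$ be the projection of $F(\hat sv)$ onto $[Y_n-Mv^\nu,\,Y_n+Mv^\nu]$.

Fix $s$, and write
$$W=W_{[1,n]}(\psi_s),\qquad V=\sum_iW_{J_i}(\psi_s)^2,\qquad\bar V(s)=\mathsf EV.$$
Apply Lemma 3.2 to $s^{m+\alpha}\psi_s\in\Psi(sv)$ with $\eta=1$. It gives $\bar V(s)\le C_1s^{-m-2\alpha}\le C_1/s$ for large $n$, with $C_1$ independent of $s$.

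By (5), $W_{J_i}^2\le z_n$ for a non-random $z_n=O(n^{-\delta})$. Since $\theta>1$,
$$\sum_{|i-i'|\ge2}\chi\big((|i-i'|-1)l\big)\le C(n/l)l^{-\theta}\le C.$$
Use the Cauchy–Schwarz inequality for adjacent blocks and (6) for the others. This gives
$$\mathsf EW^2\le3\bar V(s)+Cz_n,\qquad\operatorname{Var}V\le3z_n\bar V(s)+Cz_n^2.\tag{11}$$
Also $\hat V(s)=\sum_i(W_{J_i}-|J_i|W/n)^2$, so that $|\hat V(s)^{1/2}-V^{1/2}|\le|W|\sqrt{l/n}$. Consequently, for fixed $s$ and $t>0$,
$$P\big(|\hat V(s)^{1/2}-\bar V(s)^{1/2}|>t\big)=O(n^{-\delta}).$$

Choose a power of two $\bar s$ with $C_1/\bar s\le\kappa\bar s^{-1/2}/4$. Outside an event of probability $O(n^{-\delta})$, the value $\hat s$ belongs to the non-random set
$$\mathcal S=\{s=2^j\le\bar s:\ \bar V(s)\le4\kappa s^{-1/2}\}.$$
By (11), the sum of the normalized risks of $F(sv)$ over $s\in\mathcal S$ is at most
$$12\kappa\sum_{j\ge0}2^{-j/2}+o(1)\le41\kappa+o(1).$$

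If $|y_n|\le M$, the projection does not increase the error, and the normalized error of $\hat f_n$ is at most $2M$. The exceptional event then contributes $O(M^2n^{-\delta})$. If $|y_n|>M$, the normalized error is at most $2|y_n|$. This contributes $o(1)$ by Lemma 4.2, because $\theta_p>1>\theta_0$. ∎

**Remark 4.2.** The number $c_f^{opt}$ is a benchmark for the kernel $K$, not a minimax constant over all estimators; compare Brown, Low and Zhao (1997). Indeed, let $\Lambda=0$, and use in (9) the kernel from the last proof and a fixed $s$ in place of $s^*$. The proof of Theorem 4.1 then gives a limiting risk of order $s^{-m-2\alpha}$, which is as small as we please.

The lower bounds below use only the boundedness of $c_f^{opt}$. Thus Theorem 2.1 remains true if $c_f^{opt}$ is replaced by any positive number.

## 5. NECESSITY OF THE MIXING CONDITION

### 5.1 Martingale differences with rare clusters

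Take $f_0$ from (N). Let $\varphi$ be a compactly supported $C^\infty$ density with mean zero and $\partial^a\varphi(0)\ne0$. Put $\varphi_h(y)=h^{-m}\varphi((y-x)/h)$. Choose $h_0\le1$ so that $f_0\ge f_0(x)/2$ on the supports of all $\varphi_h$ with $h\le h_0$.

For $h\le h_0/2$ put $\zeta_h=\varphi_h-\varphi_{h_0}$. This function has zero integral and zero first moments.

**Lemma 5.1.** There are constants $c_1,B_0>0$ with the following property. Let $\ell\ge1$ be an integer, let $0<\pi\le\pi_0\le1/2$, and let
$$0<q\le c_1\min(1,h^m\pi_0^{-1/p}).\tag{12}$$
Then $g^0=f_0-\pi_0q\zeta_h$ and $g^1=g^0+q\zeta_h$ are densities.

Let $\xi_i$, $i\in\mathbb Z$, be independent Bernoulli variables with parameter $\lambda=1-(1-\pi)^{1/\ell}$, and put $\tau_i=\max(\xi_{i-\ell+1},\dots,\xi_i)$. Given $\xi$, draw the $\varepsilon_i$ independently from $g^{\tau_i}$. The resulting law $Q_\pi$ is that of a stationary martingale difference with marginal density $f_0-(\pi_0-\pi)q\zeta_h$. It satisfies (3) whenever $B\ge B_0$ and $\pi_0\le B\bar\chi(\ell)$.

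*Proof.* We have $g^0\ge f_0-\pi_0q\varphi_h$ with $\pi_0qh^{-m}\le c_1$, and $g^1\ge f_0-c_1\varphi_{h_0}$. So both functions are non-negative for small $c_1$. Both have mean zero, which gives the martingale-difference property. The marginal density follows from $P(\tau_i=1)=\pi$.

Further, $g^0\le C$ and $g^1\le C\pi_0^{-1/p}$. The joint density of $j\le p$ observations is therefore at most $C+Cp\pi\pi_0^{-1}\le C$.

A past and a future at distance $k$ share at most $\ell$ of the variables $\xi_i$, and none if $k\ge\ell$. Setting the shared variables to zero in the construction of the future makes it independent of the past. This changes the future with probability at most $\pi$. Hence $\chi(k)\le\pi\mathbf 1\{k<\ell\}\le B\bar\chi(k)$. ∎

We enlarge $B_0$ so that the independent sequences used below, whose densities are uniformly bounded and centred, also satisfy (3).

For $d,t\ge1$ and large $n$, define the density
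$$g_{n,d,t}=f_0-Hv^{m+r}\zeta_{tv},\qquad H=d\,t^{m+\alpha}.$$
With constants independent of $d,t,n$,
$$\|g_{n,d,t}-f_0\|_{C^r}\le Cd\,t^{-\nu},\qquad|T_{g_{n,d,t}}-T_{f_0}|\ge c_2d\,v^\nu.\tag{13}$$

We shall use the following fact.

**(E)** If smooth compactly supported densities converge to $f_0$ in the $C^r$ norm, then $f_0$ and all but finitely many of them belong to one class $\Sigma^*(\Delta)$.

Indeed, their derivatives of order $r$ form a bounded, uniformly equicontinuous family, and (2) is strict at $f_0$.

We also use Le Cam's elementary bound. For sample laws $P,P'$ with target values $T,T'$,
$$\mathsf E_P(\hat f_n-T)^2+\mathsf E_{P'}(\hat f_n-T')^2\ge\tfrac12(T-T')^2\int\min(dP,dP').\tag{14}$$

### 5.2 Proof of necessity in Theorem 2.1

Suppose that $\Lambda>0$. For every $A>0$ there is a $B\ge B_0$ such that
$$A\ell^{-\theta^*}\le B\bar\chi(\ell)\quad\text{for infinitely many }\ell.\tag{15}$$
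If $\Lambda=\infty$, then $B=B_0$ works for every $A$. Below, $\ell\to\infty$ through such values, with $A$ fixed.

*Case I: $\theta^*=\theta_0$.* Take $h=h_0/2$, $\pi_0=A\ell^{-\theta_0}$, $n=\lfloor\ell/2\rfloor$ and a small fixed $q$. Then $f_0$ and all the densities $g^1$ lie in one class $\Sigma^*(\Delta)$ independent of $A$, and $|T_{g^1}-T_{f_0}|\ge c$.

At least $\ell/2$ of the variables $\xi_i$ enter all of $\tau_1,\dots,\tau_n$. Hence $\tau_1=\dots=\tau_n=1$ with probability at least $\pi_0/2$. On the sample space this means that
$$Q_{\pi_0}\ge(\pi_0/2)(g^1)^{\otimes n}.$$
By (14), the normalized minimax risk is at least $cA$ for infinitely many $n$, with $c$ independent of $A$. Since $A$ is arbitrary, the constant is not attainable. If $\Lambda=\infty$, neither is the rate.

*Case II: $\theta^*=\theta_p=\theta$ and $r\le(p-1)m$.* Fix $d,t$, and put
$$\pi_0=A\ell^{-\theta},\qquad n=\lfloor\ell/\pi_0\rfloor,\qquad h=tv,\qquad q=Hv^{m+r}/\pi_0.$$
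By (4), $\pi_0\sim A^{1/(1+\theta)}v^{pr/(p-1)}$. Therefore
$$q\sim HA^{-1/(1+\theta)}v^{m-r/(p-1)},\qquad qh^{-m}\pi_0^{1/p}\sim Ht^{-m}A^{-(1-1/p)/(1+\theta)}.$$
So (12) holds if $A$ is large enough, depending on $d$ and $t$.

Here $g^0=g_{n,d,t}$, while $Q_{\pi_0}$ has marginal density $f_0$. The probability that $\tau_1=\dots=\tau_n=0$ is at least $(1-\pi_0)^{n/\ell+1}\ge1/8$. Thus
$$Q_{\pi_0}\ge\tfrac18\,g_{n,d,t}^{\otimes n}.\tag{16}$$

*Case III: $r>(p-1)m$ and $\Lambda=\infty$.* Here $\theta^*=\theta=p/(p-1)$. Fix $d,t$, and let $n$ be the least integer with $v_n^{mp}\le A\ell^{-\theta}$. Put
$$\pi_0=v^{mp},\qquad h=tv,\qquad q=c_1,\qquad\pi_1=\pi_0-Hv^{m+r}/c_1.$$
Then (12) holds, $\pi_1\sim\pi_0$, $\ell=o(n)$ and $\ell\pi_0\sim A^{1/\theta}v^m$. The marginal densities of $Q_{\pi_0}$ and $Q_{\pi_1}$ are $f_0$ and $g_{n,d,t}$.

Both samples arise by the same randomization from $n+\ell-1$ Bernoulli variables. Their parameters satisfy $\lambda_0\ge\pi_0/\ell$ and $|\lambda_1-\lambda_0|\le2(\pi_0-\pi_1)/\ell$. The Kullback–Leibler divergence is therefore at most
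$$(n+\ell)\frac{(\lambda_1-\lambda_0)^2}{\lambda_0(1-\lambda_0)}\le\frac{Cn(\pi_0-\pi_1)^2}{\ell\pi_0}\le CH^2A^{-1/\theta}.$$
For large $A$, Pinsker's inequality shows that the integral in (14) is at least $1/2$.

*The rate in Cases II and III.* Let $\Lambda=\infty$, so that $B=B_0$ throughout. Apply the constructions with $d=i$ and $t=i^2$, choosing increasing sample sizes $n_i$. By (13) and (E), the densities $f_0$ and $g_{n_i,i,i^2}$ with large $i$ belong to one class $\Sigma^*(\Delta)$. By (13) and (14), the normalized minimax risk over $\mathcal P(B_0,\Delta)$ at $n_i$ is at least $ci^2$. So the rate is not attainable, and hence neither is the constant.

*The constant in Case II.* Let $\Lambda>0$, and suppose that $\hat f_n$ attains the constant. Let $\bar c$ be an upper bound for $c_f^{opt}$ under (2). Fix $d$ with $c_2d\ge9\sqrt{\bar c}$. We claim that, for some $t$,
$$\limsup_nu_n^2(\hat f_n,g_{n,d,t}^{\otimes n})\le2\bar c.\tag{17}$$
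Otherwise there are increasing sample sizes $n_t$, $t=1,2,\dots$, at which these risks exceed $2\bar c$. By (13), $g_{n_t,d,t}\to f_0$ in $C^r$. By (E), the corresponding independent laws eventually lie in one class $\mathcal P(B_0,\Delta)$. This contradicts attainment of the constant.

Fix $t$ as in (17). For large $n$, Chebyshev's inequality gives
$$|\hat f_n-T_{g_{n,d,t}}|\le3\sqrt{\bar c}\,v^\nu$$
with probability at least $1/2$ under $g_{n,d,t}^{\otimes n}$.

Now choose $A$ for these $d,t$, and choose $B$ by (15). By (13) and (16), for infinitely many $n$,
$$u_n^2(\hat f_n,Q_{\pi_0})\ge\tfrac1{16}(c_2d-3\sqrt{\bar c})^2>2\bar c.$$
All these laws have marginal density $f_0$ and belong to one class $\mathcal P(B,\Delta)$. This is again a contradiction.

Every law used above is that of a stationary martingale difference. The proof of Theorem 2.1 is complete. ∎

### 5.3 Failure of the unclipped estimator

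**Proposition 5.1.** Assume (N). Let $p=2$ and $\bar\chi(k)=k^{-\theta}$ with $0<\theta<2$. For some $B$ and $\Delta$, the kernel estimator with the ideal bandwidth satisfies
$$\sup_{P\in\mathcal P(B,\Delta)}u_n^2(F(s_fv),P)\to\infty.$$

*Proof.* Lemma 5.1 does not use the condition $\partial^a\varphi(0)\ne0$. Choose instead a centred $\varphi$ with $\int(\partial^aK)(-u)\varphi(u)\,du\ne0$. To do so, place half of its mass near a point where the kernel factor is non-zero. Place the rest outside the support of that factor so that the mean vanishes.

Consider $Q_{\pi_0}$ with
$$h=s_{f_0}v,\qquad\pi_0=h^{2m},\qquad q=c_1,\qquad\ell=\min(n,\lfloor\pi_0^{-1/\theta}\rfloor).$$
It satisfies (3) with a fixed $B$. The means of $\psi_{s_{f_0}}$ under $g^0$ and $g^1$ differ by at least a positive constant.

The covariances of the $\tau_i$ are non-negative. For large $n$ they are at least $\pi_0/4$ at lags up to $\ell/2$. Conditioning on $\xi$, we obtain
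$$\operatorname{Var}W_{[1,n]}(\psi_{s_{f_0}})\ge\frac cN\operatorname{Var}\sum_{i\le n}\tau_i\ge\frac{cn\ell\pi_0}N\ge c\,\ell v^m\to\infty.\qquad∎$$

Thus, for $p=2$, $r<m$ and $2r/m<\theta<2$, the kernel estimator with the ideal bandwidth does not attain the rate. The data-driven estimator (9) attains both the rate and the exact constant.
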